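# A Sharp Threshold for When the Singular Values of a Softmax Layer Guarantee Isotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum control prescribes the singular values of an output embedding matrix in order to make it isotropic. In the sense of Arora et al., isotropy means that the softmax partition function is nearly constant over random hidden states. We determine when the singular values guarantee this property for Gaussian hidden states, with no distributional assumption on the word vectors. For embeddings with equal row norms and a vocabulary much larger than the dimension $d$, every spectrum has an explicit critical logit variance. Below it, every embedding with that spectrum is asymptotically isotropic, provided that no direction retains a constant amount of logit variance. Above it, or if that proviso fails, some embedding with that spectrum is not isotropic. For the polynomial prior $\sigma_k\propto k^{-\gamma}$, the critical variance is asymptotic to $2\log d$ when $\gamma<1/2$ and to $2\log d/\log\log d$ when $\gamma=1/2$. For faster polynomial or exponential decay, no equal-norm embedding is isotropic at a fixed logit variance. The positive result extends to unequal norms and biases through a weighted spectrum. We also show that inner products match pointwise mutual information for all word pairs when the stable rank $r$ grows and the logit variance is at most $(2/3-\delta)\log r$. The constant $2/3$ is optimal.

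## 1 Introduction

The output embeddings of neural language generation models often have one dominant singular value and lie in a narrow cone (Gao et al., 2019). To counter this, Wang et al. (2020) proposed spectrum control, which pulls the singular values of the embedding matrix $\mathbf W$ toward a polynomial or exponential prior. Its purpose is isotropy in the sense of Arora et al. (2016): the partition function $Z(\mathbf h)=\sum_i\exp\langle\mathbf w_i,\mathbf h\rangle$ should hardly depend on the direction of the hidden state $\mathbf h$. This property underlies the classical explanation of why inner products of word vectors reflect co-occurrence statistics.

The step from spectrum to isotropy has been supported by measurements. The theorem of Wang et al. (2020) concerns generalization, and Arora et al. (2016) prove isotropy for independent, scaled Gaussian word vectors. Trained word vectors are clustered and dependent. Moreover, singular values record only second moments, whereas $Z$ involves moments of all orders. It is therefore unclear what a spectral prior guarantees, or which prior to choose.

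We answer this question for every spectrum. Suppose that the hidden state is standard Gaussian and every row has norm $\beta$, so that $\beta^2$ is the variance of a logit. Let $s_k=\sigma_k^2/N$, where $N$ is the vocabulary size. The answer is governed by

$$
D=\sum_{k:\ s_k\ge e^{-\beta^2/2}}\frac{s_k}{2\log(1/s_k)} .
$$

For large vocabularies, the spectrum guarantees isotropy when $s_1\to0$ and $\beta$ is a fixed factor below the value at which $D$ reaches one. The guarantee fails when $s_1\not\to0$ or $\beta$ is a fixed factor above that value.

Two consequences bear on the choice of prior. First, all polynomial priors with $\gamma<1/2$ have the same leading-order threshold as a perfectly flat spectrum. Second, the range $\gamma>1/2$, which the generalization bound of Wang et al. (2020) requires, is incompatible with isotropy at any fixed logit variance as $d\to\infty$. We then use the positive result to replace the Gaussian word vectors in the pointwise mutual information (PMI) formula of Arora et al. (2016) by a spectral condition with an optimal constant.

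## 2 Related Work

Arora et al. (2016) established concentration of $Z$ for random word vectors with logits of bounded variance. Their error bounds are much smaller than ours, but do not apply to a given matrix. Mu & Viswanath (2018) and Wang et al. (2020) use values of $Z$ on singular vectors as an empirical proxy for this concentration. Andreas et al. (2015) study the likelihood cost of making $Z$ nearly constant. Other remedies for anisotropy include centering (Stollenwerk et al., 2026) and frequency-weighted whitening (Yokoi et al., 2024), and a weighted spectrum also appears in our results. Li & Yao (2026) study a different spectral question, namely the singular values of an attention matrix after the softmax.

For independent logits, $Z$ is the partition function of the random energy model (Derrida, 1981). Its transition at $\beta^2=2\log N$ and the failure of the law of large numbers beyond it are classical (Bovier et al., 2002). The normalized $Z$ is also the likelihood ratio of a Gaussian detection problem (Addario-Berry et al., 2010). These works consider a specified family of vectors. We optimize over all families with a given spectrum. Superconcentration of norms in suitable positions (Tikhomirov, 2018; Paouris & Valettas, 2018a) concerns relative fluctuations of a Gaussian supremum, whereas isotropy requires the absolute fluctuations of $\log Z$ to vanish.

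Our proofs use several established ideas. Truncating a second moment by a barrier is standard for Gaussian multiplicative chaos (Berestycki, 2017). Separating low and high degrees by hypercontractivity goes back to Kahn et al. (1988) and Talagrand (1994). Using Ehrhard's inequality for lower tails follows Paouris & Valettas (2018b). Here the barrier and the degree cutoffs are read from the spectrum, which takes the place of any independence or geometric structure among the words.

## 3 Problem Setup

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\varphi,\Phi$ for the standard normal density and distribution function. Logarithms are natural. Positive constants $C,c$ depend only on their subscripts.

### 3.1 The Softmax Output Layer

A layer consists of $\mathbf W\in\mathbb R^{N\times d}$, with rows $\mathbf w_i$, and biases $b_i$. It predicts

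$$
\mathbb P(i\mid\mathbf h)=\frac{\exp(\langle\mathbf w_i,\mathbf h\rangle+b_i)}{Z(\mathbf h)},\qquad Z(\mathbf h)=\sum_{i=1}^N\exp(\langle\mathbf w_i,\mathbf h\rangle+b_i).
$$

Throughout, $\mathbf h\sim\mathcal N(0,\mathbf I_d)$ and $\beta$ is an upper bound on the row norms. The scale of the hidden state and the temperature are absorbed in $\mathbf W$. Set

$$
\pi_i=\frac{e^{b_i+\|\mathbf w_i\|^2/2}}{\mathbb EZ},\qquad L_i=e^{\langle\mathbf w_i,\mathbf h\rangle-\|\mathbf w_i\|^2/2},\qquad \bar Z=\frac{Z}{\mathbb EZ}=\sum_i\pi_iL_i .
$$

The $\pi_i$ sum to one. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\mathbf M=\sum_i\pi_i\mathbf w_i\mathbf w_i^\top$, with orthonormal eigenvectors $\mathbf u_k$. Put $\ell_k=\log(1/s_k)$. We call $\lambda=(s_k/\beta^2)_k$ the *profile* of the layer.

A layer is *plain* if it has no biases and all its rows have norm $\beta$. In that case $\pi_i=1/N$, $s_k=\sigma_k^2/N$ and $\lambda_k=\sigma_k^2/\sum_j\sigma_j^2$, where $\sigma_k$ are the singular values of $\mathbf W$. Thus, for plain layers, spectrum control prescribes exactly $\lambda$ and $\beta$.

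### 3.2 Isotropy

A sequence of layers is *isotropic* if there are deterministic numbers $z>0$, one for each layer, such that $Z(\mathbf h)/z\to1$ in probability. We suppress the sequence index.

Arora et al. (2016) use hidden states that are uniform on a sphere. The two definitions agree whenever $\beta^2\log N=o(d)$, because

$$
\Big|\log Z(\mathbf h)-\log Z\big(\sqrt d\,\mathbf h/\|\mathbf h\|\big)\Big|\le\Big|1-\frac{\sqrt d}{\|\mathbf h\|}\Big|\max_i|\langle\mathbf w_i,\mathbf h\rangle|=O_{\mathbb P}\Big(\beta\sqrt{\frac{\log 2N}{d}}\Big).
$$

## 4 Main Results

### 4.1 The Critical Logit Variance

For a profile $\lambda$ and $x>0$, define

$$
D_\lambda(x)=\sum_{k:\ x^2\lambda_k\ge e^{-x^2/2}}\frac{x^2\lambda_k}{2\log\big(1/(x^2\lambda_k)\big)},\qquad \beta_c(\lambda)=\sup\{x:D_\lambda(x)<1\},\tag{4.1}
$$

with $D_\lambda(x)=\infty$ if $x^2\lambda_1\ge1$. The function $D_\lambda$ is nondecreasing.

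The following heuristic explains (4.1). A direction with eigenvalue $s$ can give a shared component of squared length $y$ to a fraction $s/y$ of the words. Once $y$ exceeds about $2\log(1/s)$, the expected contribution of this group to $Z$ comes from rare hidden states, and we say that the group is frozen. The row norms allow this only if $2\log(1/s)\le\beta^2$. Hence $D_\lambda(\beta)$ is the fraction of the vocabulary that the spectrum allows one to freeze. Our theorems show that, in the absence of a dominant direction, isotropy can fail only when this fraction reaches one.

### 4.2 Guarantee and Converse

The first theorem covers arbitrary row norms, biases and vocabulary sizes. Its proof is in Appendix A.

**Theorem 4.1.** Let $\delta\in(0,1]$. Consider any layer with row norms at most $\beta$ and $\ell_1\ge2$, and suppose that $D':=D_\lambda((1+\delta)\beta)\le1$. There is a deterministic $z$ with

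$$
1-\frac{D'}{1+\delta}-C_\delta s_1^{c_\delta}\le z\le1
$$

such that, for all $\varepsilon\in(0,1]$,

$$
\mathbb P\big(|\bar Z-z|>\varepsilon\big)\le\frac{C\log\ell_1}{\varepsilon^2\,\ell_1^{1/3}} .\tag{4.2}
$$

The converse, proved in Appendix B, uses only plain layers and matches the prescribed singular values exactly.

**Theorem 4.2.** Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ sum to one, let $\beta>0$, put $s_1=\beta^2\lambda_1$, and let $N$ be even.

(a) If $N\ge2d$, some plain layer with parameters $(N,\lambda,\beta)$ satisfies $\mathbb P(|\log(Z/z)|>\sqrt{s_1})\ge0.3$ for every $z>0$.

(b) For each $\delta\in(0,1]$ there is $c_\delta>0$ with the following property. If $s_1\le c_\delta$, $D_\lambda(\beta/(1+\delta))\ge1$ and $N\ge144\,d/\delta^2$, then some plain layer with parameters $(N,\lambda,\beta)$ satisfies $\mathbb P(Z/z\notin[1/2,2])\ge\delta/512$ for every $z>0$.

Since $D_\lambda$ is monotone, the two theorems give the threshold directly.

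**Corollary 4.3.** Fix $\delta\in(0,1)$ and a sequence of parameters $(N,d,\lambda,\beta)$ with $\sum_k\lambda_k=1$.

1. If $\beta^2\lambda_1\to0$ and $\beta\le(1-\delta)\beta_c(\lambda)$, then every sequence of layers with these parameters is isotropic.
2. Suppose that $N$ is even and $N/d\to\infty$. If $\beta^2\lambda_1\not\to0$ or $\beta\ge(1+\delta)\beta_c(\lambda)$, then some sequence of plain layers with these parameters is not isotropic.

**Remark 4.4.** The two obstructions are different. The layer in Theorem 4.2(a) is the familiar cone, in which all words share one component. The layer in Theorem 4.2(b) consists of many small clusters and can have a perfectly flat spectrum.

**Remark 4.5.** The variance of $Z$ does not locate the threshold. For $\mathbf W=\beta\mathbf I_d$ we have $\operatorname{Var}\bar Z=(e^{\beta^2}-1)/d$, which diverges beyond $\beta^2=\log d$. Isotropy persists up to $2\log d$.

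## 5 Consequences for Spectrum Control

### 5.1 Polynomial and Exponential Priors

We now evaluate the threshold for the priors of Wang et al. (2020), with their shape parameters fixed and $d\to\infty$. The proof is in Appendix C.

**Corollary 5.1.** Consider plain layers whose singular values follow the prior.

1. If $\sigma_k\propto k^{-\gamma}$ with $0\le\gamma<1/2$, then $\beta_c^2\sim2\log d$.
2. If $\sigma_k\propto k^{-1/2}$, then $\beta_c^2\sim2\log d/\log\log d$.
3. If $\sigma_k\propto k^{-\gamma}$ with $\gamma>1/2$, or $\sigma_k\propto\exp(-c_2k^\gamma)$ with $c_2,\gamma>0$, then for fixed $\beta>0$ no sequence of such layers is isotropic.

In cases 1 and 2, the condition $\beta^2\lambda_1\to0$ holds automatically for $\beta\le\beta_c$.

**Remark 5.2.** Wang et al. (2020, Appendix B) report that pushing all singular values toward the largest one harms perplexity. Case 1 shows that such flattening is not needed for isotropy. Any $\gamma<1/2$ gives the same leading-order threshold, although the stable rank $1/\lambda_1\asymp d^{1-2\gamma}$ can be far below $d$.

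### 5.2 Inner Products and Mutual Information

Let two words be drawn independently from the layer given the same hidden state, as in the slow-walk limit of Arora et al. (2016). Define

$$
p(i)=\mathbb E\,\mathbb P(i\mid\mathbf h),\qquad p(i,j)=\mathbb E\big[\mathbb P(i\mid\mathbf h)\mathbb P(j\mid\mathbf h)\big],\qquad \mathrm{PMI}(i,j)=\log\frac{p(i,j)}{p(i)p(j)} .
$$

Let $r=\beta^2/s_1$. For a plain layer, this is the stable rank of $\mathbf W$.

**Theorem 5.3.** Fix $\delta>0$. For any sequence of layers with row norms at most $\beta$, $r\to\infty$ and $\beta^2\le(2/3-\delta)\log r$,

$$
\max_i\big|\log(p(i)/\pi_i)\big|\to0,\qquad \max_{i,j}\big|\mathrm{PMI}(i,j)-\langle\mathbf w_i,\mathbf w_j\rangle\big|\to0 .
$$

The constant $2/3$ is optimal. For $\mathbf W=\beta\mathbf I_d$ without biases and $\beta^2=c\log d$ with fixed $c>2/3$, we have $r=d$ and $\mathrm{PMI}(1,1)-\|\mathbf w_1\|^2\to-\infty$.

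The proof is in Appendix D. The conclusion covers every pair, including rare words and near-duplicates. It also shows that, in this regime, $\mathbf M$ is asymptotically the second-moment matrix weighted by the model's own word frequencies.

## 6 Conclusions and Future Work

We have identified the logit variance up to which a prescribed spectrum guarantees an almost constant partition function. The threshold is explicit for every spectrum, and it separates the polynomial priors at $\gamma=1/2$.

The results concern Gaussian or spherical hidden states, as in the definition of isotropy, and make no claim about the hidden states of a trained network or its perplexity. The error bound (4.2) decays slowly, and the window $\beta=(1+o(1))\beta_c$ is not resolved. Sharper finite-dimensional bounds and structured hidden states are natural next questions.

# Appendix

## A Proof of Theorem 4.1

**Preliminaries** Every row is orthogonal to the kernel of $\mathbf M$, so we may assume that all $s_k>0$. Let $\mathbf P_t$ be the orthogonal projection onto $\operatorname{span}\{\mathbf u_k:\ell_k<t\}$. We call word $i$ *$\rho$-light* if

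$$
\|\mathbf P_t\mathbf w_i\|^2\le2\rho t\qquad\text{for all }t>0 .
$$

For a set $G$ of words, write $Z_G=\sum_{i\in G}\pi_iL_i$ and $\pi(G)=\sum_{i\in G}\pi_i$. We use the change of measure $\mathbb E[L_iF(\mathbf h)]=\mathbb EF(\mathbf h+\mathbf w_i)$. We also use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $f$ of degree at most $K$ satisfies $\|f\|_{\kappa+1}\le\kappa^{K/2}\|f\|_2$ for $\kappa\ge1$.

The first lemma shows that sufficiently light words contribute their expectation to $\bar Z$.

**Lemma A.1.** If $\ell_1\ge2$ and every word in $G$ is $\rho$-light for some $\rho\in(0,1)$, then $\mathbb E|Z_G-\pi(G)|\le C_\rho s_1^{c_\rho}$.

*Proof.* We may assume that $\ell_1$ is large in terms of $\rho$, since the left side is at most two.

We reveal $\mathbf h$ in order of decreasing eigenvalue. Let $j_0=\lfloor\ell_1\rfloor$, let $T$ be an integer larger than every $\ell_k$, and set $\mathbf Q_j=\mathbf P_{j+1}-\mathbf P_j$. For a standard Brownian motion $\mathbf B$ and $t\in[j_0,T]$, define

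$$
\mathbf H_t=\int_{j_0}^t\mathbf Q_{\lfloor u\rfloor}\,d\mathbf B_u,\qquad v_i(t)=\int_{j_0}^t\|\mathbf Q_{\lfloor u\rfloor}\mathbf w_i\|^2du,\qquad \Lambda_i(t)=e^{\langle\mathbf w_i,\mathbf H_t\rangle-v_i(t)/2}.
$$

We may take $\mathbf h=\mathbf H_T$. Each $\Lambda_i$ is then a mean-one martingale ending at $L_i$. With $\theta=(1+\rho)/2$, let $\tau_i$ be the first time that $\Lambda_i(t)\ge e^{\theta\lfloor t\rfloor}$, or $T$ if there is no earlier such time. Put $Y=\sum_{i\in G}\pi_i\Lambda_i(\tau_i)$.

A unit vector $\mathbf u$ in the range of $\mathbf Q_j$ satisfies $\mathbf u^\top\mathbf M\mathbf u\le e^{-j}$. Cauchy–Schwarz therefore gives, for any numbers $a_i$,

$$
\Big\|\sum_{i\in G}\pi_ia_i\mathbf Q_j\mathbf w_i\Big\|^2\le e^{-j}\sum_{i\in G}\pi_ia_i^2 .
$$

Apply this with $a_i=\Lambda_i(t)\mathbf 1\{t<\tau_i\}$, for which $\mathbb Ea_i^2\le e^{\theta j}$ on $[j,j+1)$. The Itô isometry yields

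$$
\mathbb E\big(Y-\pi(G)\big)^2\le\sum_{j\ge j_0}e^{-(1-\theta)j}.\tag{A.1}
$$

Let $\mathbb P_i$ be the measure with density $\Lambda_i(T)$. By optional stopping,

$$
\mathbb E|Z_G-Y|\le\sum_{i\in G}\pi_i\,\mathbb E\big[(\Lambda_i(T)+\Lambda_i(\tau_i))\mathbf 1\{\tau_i<T\}\big]=2\sum_{i\in G}\pi_i\,\mathbb P_i(\tau_i<T).
$$

Under $\mathbb P_i$, Girsanov's theorem shows that $\log\Lambda_i(t)-v_i(t)/2$ is a continuous Gaussian martingale with variance $v_i(t)$. On $[j,j+1)$, lightness gives $v_i(t)\le2\rho(j+1)$. A crossing in that interval requires the martingale to reach $\theta j-\rho(j+1)\ge(1-\rho)j/2-1$. The exponential maximal inequality now gives

$$
\mathbb P_i(\tau_i<T)\le\sum_{j\ge j_0}\exp\Big(-\frac{((1-\rho)j/2-1)^2}{4(j+1)}\Big)\le C_\rho e^{-c_\rho\ell_1}.
$$

Together with (A.1), this proves the lemma. $\square$

The remaining words need not contribute their expectation. The second lemma shows that their contribution is still nearly deterministic.

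**Lemma A.2.** If $\ell_1\ge2$ and every word in $G$ is $\rho$-light for some $\rho\ge1$, then

$$
\operatorname{Var}\big(e^{-Z_G}\big)\le C\sqrt{\rho/\ell_1}\,\log(16\rho).
$$

*Proof.* Let $F=e^{-Z_G}$. This function and its gradient $\nabla F=-F\sum_{i\in G}\pi_iL_i\mathbf w_i$ are bounded. Expand $F=\sum_\alpha\widehat F_\alpha H_\alpha$ in orthonormal Hermite polynomials of the coordinates $\langle\mathbf u_k,\mathbf h\rangle$.

For $j\ge0$, set $t_j=2^j\ell_1$, $\boldsymbol\Pi_j=\mathbf P_{2t_j}$ and $\mathbf R_j=\mathbf P_{2t_j}-\mathbf P_{t_j}$. Let $\mathcal A_j$ consist of the multi-indices supported on the coordinates of $\boldsymbol\Pi_j$ that involve at least one coordinate of $\mathbf R_j$. These sets partition the nonzero multi-indices. Put $\kappa=16\rho$ and $K_j=t_j/(4\log\kappa)$.

*High degrees.* A change of measure followed by Gaussian integration by parts gives

$$
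\begin{aligned}
\mathbb E\|\boldsymbol\Pi_j\nabla F\|^2&=-\frac12\sum_{i\in G}\pi_i\,\mathbb E\big[L_i\langle\boldsymbol\Pi_j\mathbf w_i,\nabla(F^2)\rangle\big]\\
&=-\frac12\sum_{i\in G}\pi_i\,\mathbb E\big[F^2(\mathbf h+\mathbf w_i)\langle\boldsymbol\Pi_j\mathbf w_i,\mathbf h\rangle\big]\le\sqrt{\rho t_j}.
\end{aligned}
$$

The last step uses $0\le F\le1$ and $\|\boldsymbol\Pi_j\mathbf w_i\|^2\le4\rho t_j$. Consequently,

$$
\sum_{\alpha\in\mathcal A_j,\ |\alpha|>K_j}\widehat F_\alpha^2\le\frac{\mathbb E\|\boldsymbol\Pi_j\nabla F\|^2}{K_j}\le4\sqrt{\rho/t_j}\,\log\kappa .\tag{A.2}
$$

*Low degrees.* Let $f=\sum_{\alpha\in\mathcal A_j,\,|\alpha|\le K_j}\widehat F_\alpha H_\alpha$ and $\mathbf X=\mathbf R_j\nabla f$. Every term of $f$ has positive degree in the coordinates of $\mathbf R_j$. Hermite orthogonality therefore gives

$$
\mathbb Ef^2\le\mathbb E\|\mathbf X\|^2=\mathbb E\langle\nabla F,\mathbf X\rangle\le\sum_{i\in G}\pi_i\,\mathbb E\big[L_i|\langle\mathbf w_i,\mathbf X\rangle|\big].
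$$

Since $\mathbf X$ depends only on $\boldsymbol\Pi_j\mathbf h$, we can replace $L_i$ by its conditional expectation $L_i'$ given $\boldsymbol\Pi_j\mathbf h$. A direct computation and hypercontractivity give, respectively,

$$
\|L_i'\|_{1+1/\kappa}=e^{\|\boldsymbol\Pi_j\mathbf w_i\|^2/(2\kappa)}\le e^{t_j/8},\qquad \|\langle\mathbf w_i,\mathbf X\rangle\|_{\kappa+1}\le e^{t_j/8}\|\langle\mathbf w_i,\mathbf X\rangle\|_2 .
$$

By Hölder's inequality and then Cauchy–Schwarz over $i$,

$$
\mathbb E\|\mathbf X\|^2\le e^{t_j/4}\big(\mathbb E\,\mathbf X^\top\mathbf M\mathbf X\big)^{1/2}\le e^{-t_j/4}\big(\mathbb E\|\mathbf X\|^2\big)^{1/2},
$$

because $\mathbf X$ takes values in the range of $\mathbf R_j$. Hence $\mathbb Ef^2\le e^{-t_j/2}$. Adding this to (A.2) and summing over $j$ proves the lemma. $\square$

*Proof of Theorem 4.1.* Let $J=\{k:\ell_k\le(1+\delta)^2\beta^2/2\}$, and assign word $i$ the cost

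$$
q_i=\sum_{k\in J}\frac{\langle\mathbf w_i,\mathbf u_k\rangle^2}{2\ell_k}.
$$

Every $k\in J$ is counted in $D'$, with a term at least $(1+\delta)^2s_k/(2\ell_k)$. Therefore

$$
\sum_i\pi_iq_i=\sum_{k\in J}\frac{s_k}{2\ell_k}\le\frac{D'}{(1+\delta)^2}.\tag{A.3}
$$

If $t\le(1+\delta)^2\beta^2/2$, then $\|\mathbf P_t\mathbf w_i\|^2\le2tq_i$. For larger $t$, we have $\|\mathbf P_t\mathbf w_i\|^2\le\beta^2\le2t/(1+\delta)^2$. Thus word $i$ is $\max\{q_i,(1+\delta)^{-2}\}$-light.

Define $z$ by $e^{-z}=\mathbb Ee^{-\bar Z}$. Jensen's inequality gives $z\le1$. For $G=\{i:q_i\le1/(1+\delta)\}$, (A.3) gives $\pi(G)\ge1-D'/(1+\delta)$. By Lemma A.1,

$$
e^{-z}\le\mathbb Ee^{-Z_G}\le e^{-\pi(G)}+C_\delta s_1^{c_\delta}.
$$

Since $e^{\pi(G)}\le e$, this gives the stated lower bound on $z$.

Next let $\rho=\ell_1^{1/3}$ and $G'=\{i:q_i\le\rho\}$. By (A.3),

$$
\mathbb E\big(e^{-\bar Z}-e^{-Z_{G'}}\big)^2\le\mathbb E(\bar Z-Z_{G'})\le1/\rho .
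$$

Lemma A.2 now yields $\operatorname{Var}(e^{-\bar Z})\le C\ell_1^{-1/3}\log\ell_1$. Since $z\le1$, the event $|\bar Z-z|>\varepsilon$ implies $|e^{-\bar Z}-e^{-z}|\ge\varepsilon/(2e)$. Chebyshev's inequality proves (4.2). $\square$

## B Proof of Theorem 4.2

**Preliminaries** We use the Schur–Horn theorem (Horn, 1954) in the following form. Let $\mathbf S$ be positive semidefinite of rank at most $n$. Suppose that its nonzero eigenvalues, padded with zeros to length $n$, majorize a nonnegative vector $(y_1,\dots,y_n)$. Then $\mathbf S=\sum_{j=1}^n\mathbf f_j\mathbf f_j^\top$ for some vectors with $\|\mathbf f_j\|^2=y_j$. A constant vector with the correct sum always satisfies this condition.

**Lemma B.1.** Let $\xi\in(0,1/2)$ and $a_k\ge1$ satisfy $\sum_ke^{-(1/2-\xi)a_k^2}\le1/32$. For independent standard normal $g_k$ and arbitrary $\omega_k>0$, the finite sum $S=\sum_k\omega_ke^{a_kg_k}$ satisfies $\mathbb P(S\notin[1/2,2])\ge\xi/64$.

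*Proof.* Write the $k$-th term as $X_k=2e^{a_k(g_k-t_k)}$. We claim that

$$
\mathbb E[X_k;X_k\le2]\le\frac4\xi\,\mathbb P(X_k>2)+2e^{-(1/2-\xi)a_k^2}.\tag{B.1}
$$

If $t_k<0$, then $\mathbb P(X_k>2)\ge1/2$, and the claim is immediate. If $t_k>(1-\xi)a_k$, then $\mathbb EX_k$ is at most the last term.

Otherwise, use $\varphi(u)\le\varphi(t_k)e^{-t_k(u-t_k)}$ and the Mills bound $\varphi(t_k)\le(1+t_k)\Phi(-t_k)$ to obtain

$$
\mathbb E[X_k;X_k\le2]\le\frac{2\varphi(t_k)}{a_k-t_k}\le\frac{2(1+t_k)}{\xi a_k}\Phi(-t_k)\le\frac4\xi\Phi(-t_k).
$$

This proves (B.1).

Let $m=\sum_k\mathbb P(X_k>2)$. If $m>\xi/32$, independence gives $\mathbb P(S>2)\ge1-e^{-m}\ge\xi/64$. If $m\le\xi/32$, a union bound, Markov's inequality and (B.1) give

$$
\mathbb P(S\ge1/2)\le m+8m/\xi+1/8\le1/2 .\qquad\square
$$

*Proof of Theorem 4.2.* Put $s_k=\beta^2\lambda_k$, and let $\mathbf u_k$ be the coordinate vectors.

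(a) Choose $N/2$ vectors $\mathbf f_j\perp\mathbf u_1$ with squared norms $\beta^2-s_1$ and $\sum_j\mathbf f_j\mathbf f_j^\top=\frac N2\sum_{k\ge2}s_k\mathbf u_k\mathbf u_k^\top$. The rows $\sqrt{s_1}\mathbf u_1\pm\mathbf f_j$ form a plain layer with the required spectrum. Its log-partition function is $\sqrt{s_1}h_1$ plus a variable independent of $h_1$. Thus any interval of length $2\sqrt{s_1}$ has probability at most $2\Phi(1)-1<0.7$.

(b) *Choosing the clusters.* Let $\eta=\delta/6$. For each $k$ counted in $D_\lambda(\beta/(1+\delta))$, put

$$
x_k=2(1+\delta)^2\log\frac{(1+\delta)^2}{s_k},\qquad p_k=\frac{s_k}{x_k}.
$$

Then $x_k\le\beta^2$ and $\sum_kp_k=D_\lambda(\beta/(1+\delta))\ge1$. If $c_\delta$ is small, every $p_k$ is at most $\eta$.

The indices with $Np_k<4/\eta$ carry total mass at most $4d/(\eta N)\le\eta$. Among the others, we can therefore choose a set $K$ with

$$
P:=\sum_{k\in K}p_k\in[1-2\eta,1-\eta].
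$$

Round the numbers $Np_k/P$, $k\in K$, to neighboring even integers $n_k$ with sum $N$. Each changes by a relative amount at most $\eta/2$. Set $a_k^2=Ns_k/n_k$. Then $1-3\eta\le a_k^2/x_k\le1-\eta/2$, so

$$
2(1+\delta)\ell_k\le a_k^2\le(1-\eta/2)\beta^2 .\tag{B.2}
$$

*Matching the spectrum.* Form $N/2$ pairs of words, of which $n_k/2$ have type $k$. We seek one vector $\mathbf f_j\in\operatorname{span}\{\mathbf u_l:l\notin K\}$ for each pair, with squared norm $\beta^2-a_k^2$ for type $k$, such that

$$
\sum_j\mathbf f_j\mathbf f_j^\top=\mathbf S:=\frac N2\sum_{l\notin K}s_l\mathbf u_l\mathbf u_l^\top .
$$

The prescribed squared norms sum to $\operatorname{tr}\mathbf S$. By (B.2), $\operatorname{tr}\mathbf S\ge N\eta\beta^2/4\ge d\beta^2$. Hence, for $m\le d$, the largest $m$ eigenvalues of $\mathbf S$ sum to at least $m\beta^2$, which is at least the sum of any $m$ prescribed squared norms. For $m>d$, the eigenvalue sum is the whole trace. The majorization condition holds, so the vectors exist.

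Give a pair of type $k$ the rows $a_k\mathbf u_k\pm\mathbf f_j$. All rows have norm $\beta$, the cross terms cancel, and $\mathbf W^\top\mathbf W=N\operatorname{diag}(s_1,\dots,s_d)$.

*Fluctuations.* Conditionally on the coordinates of $\mathbf h$ outside $K$, we have $Z/z=\sum_{k\in K}\omega_ke^{a_kh_k}$ with positive constants $\omega_k$. Take $\xi=\delta/8$, so that $(1-2\xi)(1+\delta)\ge1+\delta/2$. Using (B.2), $x_k\le8(\ell_k+2)$ and $P\le1$, we get

$$
\sum_{k\in K}e^{-(1/2-\xi)a_k^2}\le\sum_{k\in K}p_kx_ke^{-\delta\ell_k/2}\le\sup_{t\ge\ell_1}8(t+2)e^{-\delta t/2}.
$$

For small enough $c_\delta$, this is at most $1/32$ and all $a_k\ge1$. Apply Lemma B.1 conditionally and take expectations. $\square$

## C Proof of Corollary 5.1

*Case 1.* Here $(1-2\gamma)/d\le\lambda_k\le k^{-2\gamma}d^{2\gamma-1}$. Let $\beta^2=c\log d$ with fixed $c>0$, so that $s_1\to0$.

Suppose that $c<2$. If $\gamma=0$, no index is counted in $D_\lambda(\beta)$ for large $d$. If $\gamma>0$, all counted indices satisfy $k\le d^{1-\varepsilon}$ for some fixed $\varepsilon>0$. They have total $\lambda$-mass $O(d^{-\varepsilon(1-2\gamma)})$. In either case $D_\lambda(\beta)\to0$.

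If $c>2$, then for large $d$ every $s_k$ is at least $1/d$ and every index is counted. Thus $D_\lambda(\beta)\ge\beta^2/(2\log d)>1$. Monotonicity gives $\beta_c^2\sim2\log d$.

*Case 2.* Let $\beta^2=c\log d/\log\log d$. Then $s_k=s_1/k$ with $s_1\sim c/\log\log d$. The counted indices are $k\le s_1e^{\beta^2/2}$, and this bound is below $d$ for large $d$. Comparison with an integral gives

$$
D_\lambda(\beta)=\frac{s_1}2\sum_{k\le s_1e^{\beta^2/2}}\frac1{k(\log k+\ell_1)}=\frac{s_1}2\Big(\log\frac{\beta^2}{2\ell_1}+O(1)\Big)\longrightarrow\frac c2 .
$$

The threshold is therefore at $c=2$.

*Case 3.* The squared prior is summable, so $\lambda_1$ is bounded away from zero. Since $\beta$ is fixed, $\mathbb E\bar Z^2\le e^{\beta^2}$ makes $\bar Z$ uniformly integrable. Isotropy would therefore imply $\mathbb E|\bar Z-1|\to0$.

However, a change of measure and the inequality $1-\cos x\ge x^2/3$ on $[-1,1]$ give

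$$
\mathbb E\Big[(1-\bar Z)\cos\frac{\langle\mathbf u_1,\mathbf h\rangle}\beta\Big]=e^{-1/(2\beta^2)}\sum_i\pi_i\Big(1-\cos\frac{\langle\mathbf u_1,\mathbf w_i\rangle}\beta\Big)\ge\frac{\lambda_1}3e^{-1/(2\beta^2)} .
$$

This is a contradiction. $\square$

## D Proof of Theorem 5.3

**Preliminaries** Ehrhard's inequality (Ehrhard, 1983) states that $\Phi^{-1}(\mathbb P(\mathbf h\in\cdot))$ is concave under Minkowski combinations of nonempty convex sets. Hence $t\mapsto\Phi^{-1}(\mathbb P(f(\mathbf h)\le t))$ is concave for convex $f$, on the range where the probability is positive.

Suppose that a sequence of convex functions satisfies $f(\mathbf h)\to0$ in probability. Eventually this concave function is at most $-1$ at $t=-1$ and at least $1$ at $t=1$. Concavity then gives $\mathbb P(f\le-t)\le\Phi(-t)$ for all $t\ge1$. In particular,

$$
e^{-f}\text{ and }e^{-2f}\text{ are eventually uniformly integrable.}\tag{D.1}
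$$

*Proof of Theorem 5.3.* A change of measure gives the exact identities

$$
p(i)=\pi_i\,\mathbb E\bar Z(\mathbf h+\mathbf w_i)^{-1},\qquad p(i,j)=\pi_i\pi_je^{\langle\mathbf w_i,\mathbf w_j\rangle}\,\mathbb E\bar Z(\mathbf h+\mathbf w_i+\mathbf w_j)^{-2}.\tag{D.2}
$$

The function $\log\bar Z$ is convex. By (D.1), it suffices to show that $\bar Z(\mathbf h+\mathbf v)\to1$ in probability for every deterministic sequence with $\|\mathbf v\|\le2\beta$. Choosing the worst word or pair in each layer then gives uniformity.

We have $s_1=\beta^2/r\to0$. For large $r$, we also have $\frac94s_1<r^{-3/4}\le e^{-9\beta^2/8}$, so $D_\lambda(3\beta/2)=0$. Theorem 4.1 gives $\bar Z(\mathbf h)\to1$ in probability.

Now let $\mathbf v\ne0$, fix $\varepsilon>0$, and set $G=\{i:|\langle\mathbf w_i,\mathbf v\rangle|>\varepsilon\}$. Then

$$
\pi(G)\le\frac{\mathbf v^\top\mathbf M\mathbf v}{\varepsilon^2}\le\frac{4\beta^4}{r\varepsilon^2}\to0 .
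$$

Thus $Z_{G^c}(\mathbf h)\to1$ in probability. By the definition of $G$, the ratio $Z_{G^c}(\mathbf h+\mathbf v)/Z_{G^c}(\mathbf h)$ lies in $[e^{-\varepsilon},e^\varepsilon]$.

To handle $G$, put $g=\langle\mathbf h,\mathbf v\rangle/\|\mathbf v\|$ and $t_i=\langle\mathbf w_i,\mathbf v\rangle/\|\mathbf v\|\in[-\beta,\beta]$. Integrating over the directions orthogonal to $\mathbf v$ gives

$$
\mathbb E\big[Z_G(\mathbf h+\mathbf v)\mid g\big]=\sum_{i\in G}\pi_ie^{t_i(\|\mathbf v\|+g)-t_i^2/2}\le\pi(G)\,e^{3\beta^2/2+\beta|g|}\le\frac{4\beta^4}{\varepsilon^2}\,r^{-3\delta/2}e^{\beta|g|}.
$$

The right side tends to zero in probability because $\beta=O(\sqrt{\log r})$. The conditional Markov inequality gives $Z_G(\mathbf h+\mathbf v)\to0$ in probability. Since $\varepsilon$ is arbitrary, the first claim follows.

For optimality, take $\mathbf W=\beta\mathbf I_d$, so that $p(1)=1/d$. If $c>1$, then $p(1,1)\le p(1)$ gives $\mathrm{PMI}(1,1)-\beta^2\le(1-c)\log d\to-\infty$.

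If $2/3<c\le1$, then $D_\lambda(6\beta/5)=0$ for large $d$. Theorem 4.1 and (D.1) show that $\bar Z(\mathbf h)^{-2}$ is eventually uniformly integrable. Moreover,

$$
\bar Z(\mathbf h+2\mathbf w_1)\ge\max\big\{\bar Z(\mathbf h),\ d^{-1}e^{3\beta^2/2+\beta h_1}\big\},
$$

and the second term tends to infinity in probability. Hence $\mathbb E\bar Z(\mathbf h+2\mathbf w_1)^{-2}\to0$, and (D.2) gives $\mathrm{PMI}(1,1)-\beta^2\to-\infty$. $\square$
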